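# Sharp conformal inequalities and the Edwards–Anderson order parameter of logarithmic random energy models on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuum logarithmic random energy model on the sphere $S^d$, whose glassy phase is defined by the usual Poisson process over critical multiplicative chaos. Let $Q=\beta+1/\beta$ for $\beta\le1$ and $Q=2$ for $\beta\ge1$. In every dimension, we prove that a continuous external potential $U$ lowers the mean free energy by at most $\int U+\|U\|^2/2Q$, where $\|\cdot\|$ is the conformal Sobolev norm. For $d=1$ (circular $1/f$ noise) and $d=2$ (the free field), it lowers it by at least $Q\ln\int e^{U/Q}$. Both bounds are attained exactly at conformal potentials. The equality case gives the Edwards–Anderson order parameter in all dimensions and at all temperatures. The lower bound comes from a rearrangement theorem for multiplicative chaos in $d\le2$. There it extends the sharp Hardy–Littlewood–Sobolev inequality to real moments of the chaos. It also shows that, among metrics of given area on $S^2$, the round one gives the free field the smallest renormalised mean span.

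---

A particle in a logarithmically correlated Gaussian landscape freezes at a finite temperature [1,2]. For a few geometries, Selberg-type integrals give its free energy fluctuations in closed form [3,4]. These expressions are invariant under $\beta\to1/\beta$, and the freezing-duality conjecture [4] asserts that such invariant quantities keep their critical value in the glassy phase.

Cao and Le Doussal [5] applied this principle to the Edwards–Anderson (EA) order parameter of the circular model. They extracted it from the first term of a Jack-polynomial sum, which contains the self-dual factor $1/(t+\beta+\beta^{-1})$, and asked where the duality comes from and how general it is. On the circle, the law of the partition function is now a theorem [6], and their formula for $\beta\le1$ follows from [7]. On higher spheres, the EA parameter was predicted to be linear in temperature in the glassy phase, with an undetermined slope [8].

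This Letter shows that their observable is a susceptibility fixed by conformal symmetry, so that the formula holds on every sphere. Our main results are its nonlinear counterparts. The number $t+\beta+\beta^{-1}$, frozen at $t+2$, is the sharp constant in inequalities for the response to an *arbitrary* potential, where no solvable integral is available.

The closest earlier inequalities are deterministic. Our upper bound becomes the Onofri–Beckner inequality [9,10] as $\beta\to0$. Our moment inequality is Lieb's sharp Hardy–Littlewood–Sobolev (HLS) inequality [11] for two replicas, and Beckner's multilinear version [12] for an integer number of replicas. We know of no earlier version for the quenched free energy, non-integer moments or the extrema.

***Model and main results.*** Integrals over $S^d\subset\mathbb R^{d+1}$ are taken with the uniform probability measure, and an overline denotes the disorder average. Let $V$ be the centred Gaussian field with covariance
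$$K(x,y)=-2d\ln|x-y|+c_d,\qquad \int K(x,\cdot)=0 .$$
On spherical harmonics of degree $j\ge1$, $K$ has eigenvalue $1/\lambda_j$ with $\lambda_j=\binom{j+d-1}{d}$ [10]. The Cameron–Martin norm is therefore $\|U\|^2=\sum_{j\geq1}\lambda_j\int U_j^2$, where $U_j$ is the component of degree $j$. It equals $\sum_k|k||\hat U_k|^2$ for $d=1$ and $\frac12\int|\nabla U|^2$ for $d=2$.

For $0<b<1$ let $M_b=\,:\!e^{bV}\!:dx$ be the multiplicative chaos, and let $M_1=\lim_{b\uparrow1}M_b/(2(1-b))$, a weak limit in probability. We write $M_b(f)=\int f\,dM_b$ and use these standard facts for $b\le1$ [13–15]:

- $M_b$ is finite, has full support and is $O(d+1)$-invariant in law.
- $\overline{M_b(1)^n}<\infty$ for all real $n<1/b^2$.
- Shifting $V$ by a continuous Cameron–Martin function $h$ multiplies $M_b$ by $e^{bh}$.

The energy landscape is $-V-U$, with $U$ deterministic. For $\beta\le1$ the partition function is $Z(U)=M_\beta(e^{\beta U})$. For $\beta>1$ we take as a definition the frozen form found in [2]:
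$$Z(U)=\sum_i e^{\beta(U(x_i)-y_i)},$$
where, given $V$, the points $(x_i,y_i)$ are Poisson with intensity $M_1(dx)e^ydy$. The free energy is $F(U)=-\beta^{-1}\ln Z(U)$. At $\beta=\infty$ it is the minimum, $\min_i(y_i-U(x_i))$. All results concern this continuum model; convergence of particular lattice models is not addressed.

Set
$$b=\min(\beta,1),\qquad Q=b+1/b,\qquad \Theta=Q+t\quad(t>-1/b).$$
The response to $U$ is measured by
$$\Psi_t(U)=-\frac1t\ln\frac{\overline{e^{tF(U)}}}{\overline{e^{tF(0)}}},\qquad \Psi_0(U)=\overline{F(0)-F(U)} .$$
We call $U$ *conformal* if $U=\Theta\ln P_w+\text{const}$, where
$$P_w(x)=\Big(\frac{1-|w|^2}{|x-w|^2}\Big)^d,\qquad |w|<1 .$$

**Theorem 1.** *Let $d\ge1$, $0<\beta\le\infty$ and $t>-b$. For continuous $U$ with $\|U\|<\infty$,*
$$\Psi_t(U)\le\int U+\frac{\|U\|^2}{2\Theta},\tag{1}$$
*with equality if and only if $U$ is conformal.*

**Theorem 2.** *Let $d\in\{1,2\}$, $0<\beta\le\infty$ and $t>-b$. For continuous $U$,*
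$$\Psi_t(U)\ge\Theta\ln\int e^{U/\Theta}.\tag{2}$$
*For $-1/b<t<-b$ the inequality is reversed. In both ranges, equality holds if and only if $U$ is conformal.*

For $d\le2$ and $t>-b$, the disordered free energy thus lies between the two sides of the classical Onofri inequality. For $1<n<1/b^2$ and positive continuous $f$, Theorem 2 reads
$$\overline{M_b(f)^n}\le\overline{M_b(1)^n}\,\|f\|_{L^p}^n,\qquad 1/p=1+b^2-nb^2,$$
which is the sharp HLS inequality when $n=2$. Theorem 2 rests on a comparison of entire distributions.

**Theorem 3.** *Let $d\in\{1,2\}$ and $0<b\le1$. Let $f\ge0$ be bounded and Borel, with symmetric decreasing rearrangement $f^*$. For every bounded continuous convex $\Phi$ on $[0,\infty)$,*
$$\overline{\Phi(M_b(f))}\le\overline{\Phi(M_b(f^*))}.\tag{3}$$

For $b<1$ the means agree, so (3) is the convex order. Finally, let $\langle\cdot\rangle$ be the thermal average at $U=0$, and $F=F(0)$.

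**Theorem 4.** *For $d\ge1$, $0<\beta<\infty$ and $t>-1/b$,*
$$\overline{e^{tF}\big(\beta-(t+\beta)|\langle x\rangle|^2\big)}=\overline{e^{tF}}\big/\Theta .\tag{4}$$
*In particular, in every dimension,*
$$\overline{|\langle x\rangle|^2}=\frac{\beta^2}{1+\beta^2}\quad(\beta\le1),\qquad \overline{|\langle x\rangle|^2}=1-\frac1{2\beta}\quad(\beta\ge1).$$

***Conformal covariance.*** Write $M=M_b$, $\mu=M/M(1)$ and $n=-t/b$. Let $\mathbb E_n$ be the disorder average weighted by $M(1)^n$ and normalised.

For $\beta>1$, given $V$, the numbers $y_i-U(x_i)+\ln M(e^U)$ are Poisson with intensity $e^ydy$. So $F(U)$ is $-\ln M(e^U)$ plus an independent variable $\Xi$ whose law does not depend on $U$. Also $\overline{e^{t\Xi}}<\infty$ for $t>-1$, because $e^{-\beta\Xi}$ is $1/\beta$-stable (at $\beta=\infty$, $e^{\Xi}$ is exponential). Hence, at every temperature,
$$\Psi_t(U)=\frac1{nb}\ln\mathbb E_n\big[\mu(e^{bU})^n\big],\tag{5}$$
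read as $b^{-1}\overline{\ln\mu(e^{bU})}$ when $n=0$. Rotation invariance gives
$$\mathbb E_n\,\mu(f)=\int f .\tag{6}$$
Thus $f_k\to f$ in $L^1$ implies $M(f_k)\to M(f)$ in probability. In particular, (5) defines $\Psi_t$ on bounded Borel functions, continuously under bounded $L^1$ convergence. Since (6) holds for every $b$, the limit defining $M_1$ also holds on each bounded Borel function.

Let $\phi$ be a Möbius map of $S^d$, with Jacobian $J$, and put $\ell=\ln J$. These Jacobians are exactly the functions $P_w$. From $|\phi x-\phi y|^{2d}=J(x)J(y)|x-y|^{2d}$ we get
$$K(\phi x,\phi y)=K(x,y)-\ell(x)-\ell(y).\tag{7}$$
We claim that both sides of (1) and (2) are invariant under
$$U\longmapsto U\circ\phi+\Theta\,\ell .\tag{8}$$
For the right side of (2), this is a change of variables.

For $\Psi_t$ we follow the usual computation in Liouville theory [16]. Put $N=\int V\circ\phi$ and $V'=V\circ\phi-N$. By (7), $V'$ has covariance $K$, and
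$$\overline{N^2}=-2\int\ell,\qquad \overline{NV'(x)}=\int\ell-\ell(x).$$
If $M'$ is the chaos of $V'$, uniqueness of subcritical chaos [14] gives
$$M(f)=e^{bN}M'\big(J^{1+b^2}f\circ\phi\big).$$
This identity passes to the limit $b=1$. Take its $n$-th moment and absorb $e^{nbN}$ by a Cameron–Martin shift. The constants cancel, leaving
$$\overline{M(f)^n}=\overline{M(J^{1+b^2-nb^2}f\circ\phi)^n}.$$
The exponent of $J$ is $b\Theta$, as required. For $n=0$, take logarithms and use $\overline N=0$.

For the right side of (1), the equality in law of $V'$ and $V$ gives $\|U\circ\phi\|=\|U\|$. Integrating (7) against $J(y)$ gives $KJ=\ell+\int\ell J$. The Cameron–Martin product therefore satisfies $(U\circ\phi,\ell)=\int U-\int U\circ\phi$ and $\|\ell\|^2=-2\int\ell$. Expanding the square proves the claim.

Conformal potentials are the images of constants under (8), so they give equality in (1) and (2).

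Call $g$ *centred* if $\int xg=0$. If $g$ is positive and continuous and $\gamma\ge1$, then $J^\gamma g\circ\phi$ is centred for some $\phi$. For $\gamma=1$ this is Hersch's lemma [17]. For $\gamma>1$, we have $\int J^\gamma g\circ\phi=\int gP_w^{1-\gamma}$, where $P_w$ is the Jacobian of $\phi^{-1}$. This diverges as $|w|\to1$, so some $\phi$ minimises it. After replacing $g$ by $J^\gamma g\circ\phi$, the minimum is at $w=0$, where the gradient is $2d(1-\gamma)\int xg$.

***Upper bound.*** We need the following deterministic improvement of the Onofri–Beckner inequality.

**Lemma 1.** *If $u$ is continuous and $e^u$ is centred, then $\ln\int e^u\le\int u+\frac14\|u\|^2$.*

For $d=1$ this is due to Osgood, Phillips and Sarnak [18]. For $d=2$ it is the Chang–Yang conjecture, proved by Gui and Moradifam [19]. To our recollection, the case $d\ge3$ was recently settled by Gui, Li, Wei and Ye through the rigidity of stable critical points. We claim no priority for it, and give a complete proof along those lines in the next section.

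*Proof of Theorem 1.* Put $s=\max(t,0)$ and $\Theta'=\Theta-s$. Split $U=U_1+U_2$, with $U_1=sU/\Theta$ and $U_2=\Theta'U/\Theta$. Since $t>-b$,
$$1<b\Theta'\le1+b^2\le2.\tag{9}$$
Under (8), $e^{bU_2}$ transforms with exponent $\gamma=b\Theta'$. We may therefore assume that $e^{bU_2}$ is centred and, after adding a constant, that $\int U=0$.

We claim that
$$\Psi_t(U)\le\frac{s\|U\|^2}{2\Theta^2}+\frac1b\ln\int e^{bU_2},\tag{10}$$
strictly unless $\mu(e^{bU_2})$ is deterministic. If $t\le0$, then $0\le n<1$, and this follows from (5), (6) and Jensen's inequality. If $t>0$, the Cameron–Martin formula gives
$$e^{-t\Psi_t(U)}=e^{-\|U_1\|^2/2}\,\mathbb E_n\big[\mu(e^{bU_2})^n\,e^{(U_1,V)}\big].$$
Rotation invariance gives $\mathbb E_n(U_1,V)=0$. By Jensen's inequality,
$$\Psi_t(U)\le\frac{\|U_1\|^2}{2t}+\frac1b\,\mathbb E_n\ln\mu(e^{bU_2}).$$
A second application of Jensen's inequality, with (6), gives (10).

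By Lemma 1 and (9), the last term of (10) is at most
$$\frac{b\Theta'^2}{4\Theta^2}\|U\|^2\le\frac{\Theta'}{2\Theta^2}\|U\|^2 .$$
This proves (1).

If equality holds, then $M(e^{bU_2}-c)=0$ almost surely for some constant $c$. Cameron–Martin shifts give $M((e^{bU_2}-c)e^{bh})=0$ for all $h$ in a countable set of smooth functions that is dense in $C(S^d)$. Since $M$ has full support, $U$ is constant. Undoing (8), the original potential is conformal. ∎

The margin $1+\beta^2\le2$ provided by the Chang–Yang constant is exhausted exactly at the freezing temperature.

***The centred inequality for $d\ge3$.*** For a probability density $\rho$, let $S(\rho)=\int\rho\ln\rho$ and $I(\rho)=\int\rho K\rho$. It suffices to prove $S\ge I$ for centred $\rho$. Indeed, with $\rho=e^u/\int e^u$ we then have
$$\ln\int e^u-\int u=\int u(\rho-1)-S\le\|u\|\sqrt I-I\le\tfrac14\|u\|^2 .$$
Fix $1<\kappa<2$. We show that $\mathcal G=S-\kappa I/2$ is minimised, among centred densities of finite entropy, by $\rho=1$. Letting $\kappa\uparrow2$ then proves Lemma 1.

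*Existence.* Let $\omega(\eta)$ be the largest $\rho$-mass of a cap of chordal radius $\eta$. Centring forces $\omega(\eta)\le(2-\eta^2/2)^{-1}$. For $0<d'<d$, the inequality $\rho a\le\rho\ln_+\rho+e^a$ with $a=-d'\ln|x-y|$ gives
$$\iint_{|x-y|<\eta}2d\ln\frac1{|x-y|}\,\rho(x)\rho(y)\le\frac{2d}{d'}\,\omega(\eta)\int\rho\ln_+\rho+C\eta^{d-d'}.$$
Take $d'$ close to $d$ and $\eta$ small. Since $\kappa<2$, a minimising sequence has bounded entropy, so a subsequence converges weakly in $L^1$. Along it $\omega(\eta)\to0$ uniformly as $\eta\to0$, so the same estimate shows that $I$ converges. Since $S$ is lower semicontinuous, a minimiser $\rho$ exists.

*First variation.* Split $\rho$ into a bounded part and a part of small mass. Jensen's inequality then shows that $e^{K\rho}$ lies in every $L^p$, $p<\infty$. Choose $a\in\mathbb R^{d+1}$ minimising $\int e^{\kappa K\rho+a\cdot x}$, and let $\rho'$ be the normalised integrand, which is centred. Convexity of $I$ gives
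$$\mathcal G(\rho')\le\mathcal G(\rho)-\int\rho\ln(\rho/\rho'),$$
so $\rho=\rho'$. Hence $\rho\in L^2$, so $K\rho$ and $\rho$ are bounded, and then $\rho$ is positive and $C^1$.

For a smooth tangent field $v$, the identity $\int\operatorname{div}(\rho v)=0$ becomes
$$\int(\operatorname{div}v+a\cdot v)\rho=\kappa d\iint\frac{(v(x)-v(y))\cdot(x-y)}{|x-y|^2}\rho(x)\rho(y).\tag{11}$$
Write $x_e=x\cdot e$ and $v_e=e-x_ex$. Then $\operatorname{div}v_e=-d\,x_e$, and the quotient in (11) equals $-(x_e+y_e)/2$. Taking $v=v_a$ gives $\int|v_a|^2\rho=0$, so $a=0$.

Let $e$ be a unit eigenvector of $\int xx^{\mathsf T}\rho$ for its largest eigenvalue $\tau$, so that $1/(d+1)\le\tau<1$. With $v=x_ev_e$, (11) gives
$$(d+1)\tau-1=\kappa d(\tau-R),\qquad R=\iint\frac{(x_e-y_e)^2}{|x-y|^2}\rho\rho .$$
By centring, $\iint(x_e-y_e)^2\rho\rho=2\tau$ and $\iint(x_e-y_e)^2|x-y|^2\rho\rho=4\tau(1+\tau)$. The Cauchy–Schwarz inequality yields $R\ge\tau/(1+\tau)$, and hence
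$$(d+1)\tau-1\le\frac{2d\tau^2}{1+\tau}.$$
This is equivalent to $(1-\tau)(1-(d-1)\tau)\ge0$. For $d\ge3$ it follows that $\tau\le1/2<1/\kappa$.

*Second variation.* Put $\chi=-\operatorname{div}(\rho v_e)$. Integration by parts gives
$$\int\chi=0,\qquad\int x\chi=(1-\tau)e,\qquad K\chi=d\,x_e-v_e\cdot\nabla K\rho .$$
Therefore $\chi/\rho-\kappa K\chi=(1-\kappa)d\,x_e$. The variation $\zeta=x_e\rho-\tau\chi/(1-\tau)$ preserves mass and centring, so
$$0\le\int\frac{\zeta^2}\rho-\kappa I(\zeta)=\tau-\kappa I(x_e\rho)+\frac{(\kappa-1)d\tau^2}{1-\tau}.$$
Keeping only the first harmonics gives $I(x_e\rho)\ge(d+1)\tau^2$. The right side above is thus at most
$$\frac{\tau}{1-\tau}(1-\kappa\tau)\big(1-(d+1)\tau\big)\le0 .$$
So $\tau=1/(d+1)$, and $x_e\rho$ has no harmonics of degree above one. This means $x_e\rho=x_e$, that is, $\rho=1$. ∎

***Rearrangement of the chaos.*** Let now $d\le2$, and fix an open hemisphere $H$. Write $\tilde x$ for the mirror image of $x$ across $\partial H$, and $\tilde f(x)=f(\tilde x)$. The *polarisation* $f^H$ equals $\max(f,\tilde f)$ on $H$ and $\min(f,\tilde f)$ elsewhere.

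**Lemma 2.** *Inequality (3) holds with $f^H$ in place of $f^*$. If $f$ is continuous and $M(f)$, $M(f^H)$ have the same law, then $f-\tilde f$ does not change sign on $H$.*

Theorem 3 follows, because $f^*$ is an $L^1$ limit of iterated polarisations of $f$ [20]. The idea of the proof is that the signs of the odd part of $V$ form a ferromagnet.

*Step 1: discretising the odd part.* The even and odd parts $V_s,V_a$ of $V$ are independent. Project $H$ stereographically onto the upper half-plane if $d=2$, or onto the positive imaginary axis if $d=1$. The covariance of $V_a$ on $H$ is
$$K_a(x,y)=d\ln\frac{|x-\tilde y|}{|x-y|}=d\ln\frac{|z-\bar z'|}{|z-z'|},$$
where $z,z'$ are the images of $x,y$. So $V_a$ is a Dirichlet free field $\Gamma$ in the half-plane, or its restriction to the axis.

Triangulate $\epsilon\mathbb Z^2$ by parallel diagonals, and let $\Pi_\epsilon$ be the Dirichlet-orthogonal projection onto piecewise affine functions. The vertex values $\varphi_u$ of $\Pi_\epsilon\Gamma$ form a discrete free field [21]. On any finite set of vertices its inverse covariance has non-positive off-diagonal entries, by network reduction.

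Let $L\subset H$ be compact. For $x\in L$ put $V_a^\epsilon(x)=-V_a^\epsilon(\tilde x)=\varphi_u$, where $u$ is the vertex nearest to the image of $x$. For $b<1$, define on $L\cup\tilde L$
$$M^\epsilon=\,:\!e^{bV_a^\epsilon}\!:M^s,$$
where $M^s$ is the chaos of $V_s$, a mirror-symmetric measure.

Shamov's approximation theorem [14, Thm 25] states that subcritical chaoses on one Gaussian space converge in $L^1$, on bounded test functions, under the following three conditions.

1. *The covariances converge in measure.* By the asymptotics $\ln|z|+\text{const}+o(1)$ of the lattice potential kernel, the covariance $K_a^\epsilon$ converges to $K_a$ locally uniformly off the diagonal. Also $K_a^\epsilon=-d\ln\max(|x-y|,\epsilon)+O(1)$ on $L\times L$.
2. *The shift induced by each Cameron–Martin vector converges in measure.* We have $\Pi_\epsilon h\to h$ in Dirichlet norm, hence in $L^2(L)$ (by the trace theorem if $d=1$). Rounding to the nearest vertex costs at most $C\epsilon^{d/2}\|\nabla h\|_2$ in $L^2(L)$.
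3. *The masses are uniformly integrable.* On each of $L$ and $\tilde L$ the total covariance is at most $K+C$. Kahane's inequality [13] then bounds a moment of order greater than one.

Thus $M^\epsilon\to M$ on $L\cup\tilde L$. Let $L\uparrow H$ and, for the critical chaos, divide by $2(1-b)$ and let $b\uparrow1$. A diagonal argument gives multiples $M^{(k)}$ of such measures with $M^{(k)}(g)\to M(g)$ in probability, for the finitely many test functions used below.

*Step 2: the inequality.* Let $\delta_\pm$ be the positive and negative parts of $\frac12(f-\tilde f)1_H$, and set
$$A=M\big(\tfrac12(f+\tilde f)\big),\qquad B_\pm=M(\delta_\pm-\tilde\delta_\pm).$$
Then
$$M(f)=A+B_+-B_-,\qquad M(f^H)=A+B_++B_- .$$

Work first with $M^{(k)}$. Given $M^s$ and all $|\varphi_u|$, the signs of the $\varphi_u$ form a ferromagnetic Ising model in zero field. In its Edwards–Sokal representation, they are constant on random clusters $C$, and the cluster signs $\varepsilon_C$ are independent and symmetric (see [22] for this description of the free field). Condition on the clusters too. Then $A$, which depends on $\varphi$ only through the $\cosh b\varphi_u$, is fixed. The $B_\pm$ are combinations of the $\sinh b\varphi_u$ with non-negative coefficients, so
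$$B_\pm=\sum_C\varepsilon_Cm_C^\pm,\qquad m_C^\pm\ge0,\qquad\sum_C(m_C^++m_C^-)\le A .$$

The average over signs of $\Phi(A+\sum_C\varepsilon_Cm_C)$ is convex and even in each $m_C$, hence non-decreasing in each $|m_C|$. Since $|m_C^+-m_C^-|\le m_C^++m_C^-$, the inequality holds for $M^{(k)}$. It passes to the limit because $\Phi$ is bounded and continuous.

*Step 3: strictness.* By Harris's inequality for the independent signs, $g_1(B_+)g_2(B_-)$ has non-negative conditional mean whenever $g_1,g_2$ are odd and non-decreasing. For $s>0$, both $\tanh z$ and $\sinh sz-s\tanh z$ are such functions. Using the symmetry $B_\pm\to-B_\pm$, we get
$$\overline{e^{-sM(f^H)}}-\overline{e^{-sM(f)}}=2\,\overline{e^{-sA}\sinh sB_+\sinh sB_-}\ge2s^2\,\overline{e^{-sA}\tanh B_+\tanh B_-}.$$
The inequality between the outer terms passes to the limit. If the two laws agree, dividing by $s^2$ and letting $s\to0$ gives
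$$\overline{\tanh B_+\tanh B_-}\le0.\tag{12}$$

Suppose that $f-\tilde f$ changes sign on $H$. Choose a compact $L_0\subset H$ whose interior meets both $\{\delta_+>0\}$ and $\{\delta_->0\}$. Let $\Gamma_r=r\Gamma+\sqrt{1-r^2}\,\Gamma'$, with $\Gamma'$ an independent copy of $\Gamma$. For $M^{(k)}$, conditionally on $M^s$, the Gaussian covariance formula gives
$$\overline{\tanh B_+\tanh B_-}=\int_0^1dr\sum_{u,v}K_a^\epsilon(u,v)\,\overline{(\partial_u\tanh B_+)(\Gamma)\,(\partial_v\tanh B_-)(\Gamma_r)} .$$
All terms are non-negative, and $K_a^\epsilon$ is bounded below on $L_0\times L_0$, uniformly in small $\epsilon$. The right side is therefore at least
$$c\int_0^1\overline{R_+(\Gamma)R_-(\Gamma_r)}\,dr,\qquad R_\pm=\frac{M^{(k)}(\delta_\pm1_{L_0})}{\cosh^2B_\pm},$$
with $c>0$ independent of $k$. The limits of $R_\pm$ are almost surely positive, since $M$ has full support. Fatou's lemma now contradicts (12). ∎

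***Lower bound.*** We prove Theorem 2 by playing rearrangement against conformal symmetry, as in Carlen and Loss [23]. For a density $\rho$ bounded away from $0$ and $\infty$, put
$$\mathcal N(\rho)=\pm\Psi_t(\Theta\ln\rho),$$
with the upper sign for $n<1$ and the lower sign for $n>1$. We must show that $\mathcal N(\rho_0)\ge0$ for every positive continuous probability density $\rho_0$. By (8), $\mathcal N$ is invariant under $\rho\mapsto\rho_\phi=J\,\rho\circ\phi$.

Let $\Phi_n(z)=z^n/(n(n-1))$ and $\Phi_0(z)=-\ln z$. For $X=M(f)$ and $Y=M(f^H)$ or $M(f^*)$, with $f=\rho^{b\Theta}$,
$$\overline{\Phi_n(Y)}-\overline{\Phi_n(X)}=\int_0^\infty a^{n-2}\Big[\overline{(a-Y)_+}-\overline{(a-X)_+}\Big]da .$$
For $n>1$ this uses $\overline X=\overline Y$, which holds because then $b<1$. The bracket is non-negative by Lemma 2 and Theorem 3. So polarisation and rearrangement do not increase $\mathcal N$, and they leave it unchanged only if $X$ and $Y$ have the same law.

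Let $C$ be a cap, and let $\iota$ be the inversion in its boundary, with Jacobian $J$. Define $\rho^C$ as $\min(\rho,\rho_\iota)$ on $C$ and $\max(\rho,\rho_\iota)$ elsewhere. A Möbius map sending a hemisphere to $C$ turns this operation into a polarisation. Hence $\rho^C$ has the same mass as $\rho$, and $\mathcal N(\rho^C)\le\mathcal N(\rho)$.

If $C$ is smaller than a hemisphere, then $J>1$ on $C$ and $J\le1$ elsewhere. The operation then fixes constants, and so preserves upper and lower bounds. Writing the entropy as $\int_C[\rho\ln\rho+\rho_\iota\ln(\rho_\iota/J)]$, we also find
$$S(\rho)-S(\rho^C)=\int_C(\rho-\rho_\iota)_+\ln J .\tag{13}$$

Consider the probability densities with $\min\rho_0\le\rho\le\max\rho_0$ and $\mathcal N(\rho)\le\mathcal N(\rho_0)$. This set is closed in $L^1$. It is stable under rearrangement, and under $\rho\mapsto\rho^C$ for caps smaller than a hemisphere. Rearrangement preserves $S$, so by Helly's theorem $S$ attains its minimum on this set at a symmetric decreasing $\rho$.

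By (13), $\rho\le\rho_\iota$ on every cap smaller than a hemisphere. Every such cap therefore has mass at most $1/2$, and so does every hemisphere. A symmetric decreasing density with this property is constant. Hence $0=\mathcal N(1)\le\mathcal N(\rho_0)$, which is the inequality.

For the equality case we use inversions, as do Frank and Lieb [24]. Suppose that $\rho$ is continuous and $\mathcal N(\rho)=0$. After a Möbius map we may take $\rho$ centred. Polarisation cannot lower $\mathcal N$ at any $\rho_\phi$, so by Lemma 2, $\rho-\rho_\iota$ has a single sign on every cap. If the cap has mass $1/2$, then $\rho=\rho_\iota$.

For each unit vector $e$, choose a cap $\{x_e>\tanh s_0\}$ of mass $1/2$. In the coordinate $x_e=\tanh s$, its inversion is $s\mapsto2s_0-s$. Centring gives
$$0=\int\big(\tanh s+\tanh(2s_0-s)\big)\rho .$$
The integrand has the sign of $s_0$, so $s_0=0$. Thus $\rho$ is invariant under every reflection and is constant. The original potential is conformal. ∎

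***Application to extrema and the span.*** Take $d\le2$. At zero temperature, the minimum over a Borel set $E$ exceeds $y$ with probability $\overline{\exp(-e^yM_1(E))}$. By Theorem 3, among all sets of given measure, *a cap has the stochastically shallowest minimum*.

Next, every smooth metric on $S^2$ of area $4\pi$ is isometric to $g=\rho g_0$, with $g_0$ round and $\int\rho=1$. Measuring both area and cutoff in $g$ multiplies $M_b$ by $\rho^{1+b^2}$ [16], and a different choice of zero mode does not affect the mean free energy. We accordingly define $F_g=F(Q\ln\rho)$. Polyakov's formula [18] reads
$$\int\ln\rho+\tfrac12\|\ln\rho\|^2=3\ln\frac{\det\Delta_{g_0}}{\det\Delta_g}.$$
Theorems 1 and 2 at $t=0$ therefore give, at every temperature,
$$0\le\overline{F_{g_0}}-\overline{F_g}\le3Q\ln\frac{\det\Delta_{g_0}}{\det\Delta_g},$$
and both inequalities are strict unless $g$ is round. By the symmetry $V\to-V$, the renormalised mean span (maximum minus minimum) is $-2\overline{F_g}$ at $\beta=\infty$. So *the round metric uniquely minimises the mean span of the free field at fixed area*.

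***An exact check.*** On the circle, $\overline{e^{tF(0)}}=\Gamma^2(1+t)$ at zero temperature [3,6], so both bounds are fully explicit. They can be tested on $U=\ln|1-re^{i\theta}|^2$, with $0<r<1$ and $\beta\ge1$.

At $b=1$ the barycentre $\alpha$ of $\mu$ is uniform in the unit disc [7]. Hence
$$\Psi_0(U)=\overline{\ln(1+r^2-2r\operatorname{Re}\alpha)}=r^2/2 .$$
The lower bound (2) equals $r^2/2-r^4/32+O(r^6)$. The upper bound (1) equals $-\frac12\ln(1-r^2)=r^2/2+r^4/4+O(r^6)$.

***Edwards–Anderson order parameter.*** We finally prove Theorem 4, for any $d$. Let $\mathbb E$ be the normalised disorder average weighted by $e^{tF}$, which includes the Poisson points when $\beta>1$. We have $F(0)-F(U)=\beta^{-1}\ln\langle e^{\beta U}\rangle$, and $\mathbb E\langle U\rangle=\int U$ by rotation invariance. Taylor's formula gives
$$\Psi_t(U)=\int U+\tfrac12\,\mathbb E\big[\beta\langle U^2\rangle-(\beta+t)\langle U\rangle^2\big]+\tfrac t2\Big(\int U\Big)^2+O(\|U\|_\infty^3).$$
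Take $U=\Theta\ln P_{\epsilon e}=2d\Theta\epsilon\,x_e+O(\epsilon^2)$. The left side vanishes by (8). Moreover $\int e^{U/\Theta}=1$ gives $\int U=-\int U^2/(2\Theta)+O(\epsilon^3)$. At order $\epsilon^2$,
$$\mathbb E\big[\beta\langle x_e^2\rangle-(\beta+t)\langle x_e\rangle^2\big]=\frac1\Theta\int x_e^2 .$$
Summing over an orthonormal basis of vectors $e$ gives (4). ∎

The combination of observables found in [5] is thus the trace of the susceptibility to a uniform field. For an integer number of replicas, (4) is a second-moment sum rule of the kind known for the plasma on a sphere [25]. The slope left open in [8] equals $1/2$ for the round sphere in every dimension.

***Conclusion.*** The self-dual number $t+\beta+\beta^{-1}$ is the weight with which an external potential transforms under Möbius maps. This explains the duality of the EA observable, and gives its value on all spheres. The same weight is the sharp constant in an upper bound on the response to arbitrary potentials in every dimension, and in a matching lower bound for $d\le2$. We have not proved Theorems 2 and 3 for $d\ge3$. There the odd part of the field is no longer a free field, and our ferromagnetic argument does not apply.
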